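\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\Ber}{\mathrm{Ber}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Product distribution learning with imperfect advice and a single test}
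\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a product distribution on $\{0,1\}^d$ to total variation distance $\eps$ takes $\Theta(d/\eps^2)$ samples in the worst case. Bhattacharyya, Choo, George John and Gouleakis showed that, for balanced distributions, $\tilde O(d^{1-\eta}/\eps^2)$ samples are enough if the learner holds an advice vector $\bq$ that happens to be close in $\ell_1$ to the true mean $\bp$. We give a short, elementary proof of their theorem. The learner clips each coordinate of $\bq$ to a confidence interval, tests the resulting vector once, and falls back on the empirical mean if the test rejects. It never estimates $\|\bp-\bq\|_1$ and solves no convex program. The same proof tolerates a larger error in the advice and gives linear running time.
\end{abstract}

\section{Introduction}

In distribution learning, one sees independent samples from an unknown distribution and must describe a distribution close to it. A learner may also have a guess at the answer, such as a model fitted to older data, without knowing whether the guess is any good. One would like a good guess to save samples and a bad one to do no harm. Bhattacharyya, Choo, George John and Gouleakis obtained guarantees of this kind for Gaussians \cite{gauss}, and then for product distributions on the Boolean hypercube \cite{source}.

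This paper concerns the second result. Let $\bp\in[\tau,1-\tau]^d$ be the unknown mean vector and let $\bq\in[0,1]^d$ be the advice. The main theorem of \cite{source} (Theorem 3.1 there) gives, for a parameter $\eta$, a polynomial-time algorithm that learns the distribution to total variation (TV) distance $\eps$, with probability at least $1-\delta$, from
\begin{equation}\label{eq:source}
\tilde O\left(\frac{d}{\eps^2}\left(d^{-\eta}+\min\{1,f\}\right)\right)
\quad\text{samples, where}\quad
f=\frac{\|\bp-\bq\|_1^2}{d^{1-4\eta}\tau^6\eps^2}.
\end{equation}
Their proof, the only one we know of, first estimates $\|\bp-\bq\|_1$. It cuts the coordinates into blocks, runs a Poissonized $\ell_2$ tester on each block at a geometric sequence of scales, and combines the outcomes. It then solves a least squares problem over an $\ell_1$ ball of the estimated radius. The block size and the finest scale are tuned to balance the costs.

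We prove the theorem without these steps, using one variance computation and textbook inequalities. The proof gives \eqref{eq:source} with $f$ replaced by the smaller quantity $\tau^4d^{-3\eta}f$, for every $\tau$ and every $\eta\in[0,\frac12]$. This is the whole range of $\eta$ in which the theorem is true. The statement in \cite{source} is printed with $\eta\ge0$, but the algorithm there takes $\eta\in[0,\frac14]$, and Section~\ref{sec:lower} shows that \eqref{eq:source} fails for each fixed $\eta>\frac12$.

\subsection{Technical Overview}

The idea is to estimate first and test afterwards, so that only the quality of the \emph{estimate} has to be certified. Take $\tau$ constant and ignore logarithms. The goal is then to find $\bp$ up to $\ell_2$ error about $\eps$. We spend $n=d^{1-\eta}/\eps^2$ samples on two steps.

\begin{enumerate}
\item \textbf{Clip}: The samples confine each $p_i$ to an interval of radius $t\approx n^{-1/2}$. Let $r_i$ be the point of this interval nearest to $q_i$. Then $|p_i-r_i|$ is at most $2t$ and also at most $|p_i-q_i|$. Multiplying the two bounds gives $\|\bp-\br\|_2^2\le 2t\|\bp-\bq\|_1$, although the rule makes no use of $\|\bp-\bq\|_1$.
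\item \textbf{Test}: If $X$ and $Y$ are two fresh empirical means, then $\langle X-\br,Y-\br\rangle$ is an unbiased estimate of $\|\bp-\br\|_2^2$. With about $\sqrt d/\eps^2\le n$ samples, it is precise enough to decide whether $\br$ may be returned.
\end{enumerate}

If the test rejects, then $t\|\bp-\bq\|_1\gtrsim\eps^2$, that is, $\|\bp-\bq\|_1^2\gtrsim\eps^2d^{1-\eta}$. But then $f\gtrsim1$, so \eqref{eq:source} allows $d/\eps^2$ samples and we can learn from scratch. This is why one test at one scale is enough. For general $\tau$ we weight the coordinates by their inverse variances, capped at $d$, which keeps $\tau$ out of the cost of the test.

The tools are known. What we add is the observation that, used in this order, they prove the theorem directly.

\begin{itemize}
\item The clipping rule is the soft thresholding of Donoho and Johnstone \cite{DJ94}, centered at $\bq$. Its deterministic analysis follows Donoho \cite{Don95}.
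\item Robins and van der Vaart \cite{RV06} build confidence sets by estimating the loss of an arbitrary estimator on fresh data. Carpentier, Eisert, Gross and Nickl \cite{CEGN15} use such estimates to decide when to stop sampling in low-rank matrix recovery, which is the closest precedent for our scheme. In distribution testing, learning in $\chi^2$ and then testing is due to Acharya, Daskalakis and Kamath \cite{ADK15}.
\item Identity testers of $\chi^2$ type for product distributions appear in \cite{CDKS17,DP17}, and a tolerant one close to our Lemma~\ref{lem:test} is \cite[Theorem 2.3]{BGKV21}. We prove the version we need with the two-sample inner product used for mean testing in \cite{CCKLW21,DKP22}. Capping the weights plays the role of the flattening step of \cite{DK16}.
\end{itemize}

\section{Preliminaries}

For $\bp\in[0,1]^d$, let $\Ber(\bp)$ be the law of $d$ independent bits with means $p_1,\dots,p_d$. It is \emph{$\tau$-balanced} if $\bp\in[\tau,1-\tau]^d$, which forces $\tau\le\frac12$. We write $\clip(x;a,b)$ for the point of $[a,b]$ nearest to $x$, and $v(x)=x(1-x)$.

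We use Bernstein's inequality \cite[Chapter 2]{BLM13} in the following form. If $X$ is the average of $n$ independent bits of mean $p$, and if $h>0$ and $w\ge\max\{v(p),h\}$, then
\begin{equation}\label{eq:bernstein}
\Pr[\,|X-p|\ge h\,]\le 2\exp\left(-\frac{nh^2}{2v(p)+2h/3}\right)\le 2\exp\left(-\frac{nh^2}{3w}\right).
\end{equation}

\begin{definition}[Weighted squared error]
Let $u(x)=\max\{v(x),1/d\}$. For $\bp,\br\in[0,1]^d$, set
\[
D(\bp,\br)=\sum_{i=1}^d\frac{(p_i-r_i)^2}{u(r_i)}.
\]
\end{definition}

\begin{proposition}\label{prop:tv}
For all $\bp,\br\in[0,1]^d$, we have $\tv(\Ber(\bp),\Ber(\br))\le\sqrt{2D(\bp,\br)}$.
\end{proposition}
\begin{proof}
Write $D(\bp,\br)=D_1+D_2$, where $D_1$ collects the coordinates with $v(r_i)\ge1/d$. By $\ln x\le x-1$, each of these has KL divergence at most $(p_i-r_i)^2/v(r_i)$. By additivity of KL and Pinsker's inequality, the TV distance on these coordinates is at most $\sqrt{D_1}$. TV distance is subadditive over products, so the other coordinates add at most the sum of their $|p_i-r_i|$, which is at most $\sqrt{D_2}$ by Cauchy--Schwarz. Finally, $\sqrt{D_1}+\sqrt{D_2}\le\sqrt{2(D_1+D_2)}$.
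\end{proof}

\section{Algorithm}

We prove the theorem of \cite{source} in the following form. It implies \eqref{eq:source} because $g=\tau^4d^{-3\eta}f\le f$.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$, $\tau\in(0,\frac12]$, $\eta\in[0,\frac12]$ and $\bq\in[0,1]^d$. Run \textsc{ClipAndTest} (Algorithm~\ref{alg:main}) on these inputs, with sample access to a $\tau$-balanced $\Ber(\bp)$. With probability at least $1-\delta$, it returns $\widehat\bp$ with $\tv(\Ber(\bp),\Ber(\widehat\bp))\le\eps$ after drawing
\[
n=O\left(\frac{d\log(2d/\delta)}{\eps^2}\left(d^{-\eta}+\min\{1,g\}\right)\right)
\quad\text{samples, where}\quad
g=\frac{\|\bp-\bq\|_1^2}{d^{1-\eta}\tau^2\eps^2}.
\]
It performs $O(nd)$ arithmetic operations. The implied constants are absolute.
\end{theorem}

As in \cite{source}, the number of samples is random and is bounded on the event of success. We start with the test.

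\begin{lemma}[Tolerant tester]\label{lem:test}
Given $\br\in[0,1]^d$ and $\alpha,\delta\in(0,1)$, there is a test that draws $O(\sqrt d\log(2/\delta)/\alpha)$ samples from $\Ber(\bp)$ and, with probability at least $1-\delta$,
\begin{enumerate}
\item accepts if $D(\bp,\br)\le\alpha/2$;
\item rejects if $D(\bp,\br)\ge\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u_i=u(r_i)$, $D=D(\bp,\br)$ and $M=\max\{D,\alpha\}$. Let $X$ and $Y$ be the empirical means of two independent batches of $m=\lceil320\sqrt d/\alpha\rceil$ samples. Accept if and only if
\[
Z=\sum_{i=1}^d\frac{(X_i-r_i)(Y_i-r_i)}{u_i}<\frac{3\alpha}{4}.
\]
Put $a_i=(p_i-r_i)^2/u_i$, $s_i=v(p_i)/(mu_i)$ and $S=(\sum_is_i^2)^{1/2}$. The terms of $Z$ are independent, and the $i$th has mean $a_i$ and second moment $(a_i+s_i)^2$. Hence
\[
\E[Z]=D,\qquad \Var[Z]=\sum_{i=1}^d(2a_is_i+s_i^2)\le2DS+S^2.
\]
Since $v$ is $1$-Lipschitz on $[0,1]$ and $u_i\ge1/d$, we have $ms_i\le1+|p_i-r_i|/u_i\le1+\sqrt{da_i}$. The triangle inequality in $\ell_2$, together with $\alpha\sqrt D\le\sqrt{\alpha D}\le M$, gives
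\[
S\le\frac{\sqrt d+\sqrt{dD}}{m}\le\frac{\alpha+\alpha\sqrt D}{320}\le\frac{M}{160}.
\]
So $\Var[Z]\le M^2/64$, and by Chebyshev's inequality $|Z-D|<M/4$ with probability at least $3/4$. On this event, $D\le\alpha/2$ implies $Z<3\alpha/4$, and $D\ge\alpha$ implies $Z>3D/4\ge3\alpha/4$. By \eqref{eq:bernstein}, the majority of $O(\log(2/\delta))$ independent runs errs with probability at most $\delta$.
\end{proof}

The vector to be tested comes from the following deterministic rule.

\begin{lemma}[Clipping]\label{lem:clip}
Let $\bp,\bq\in[\tau,1-\tau]^d$ and $\|\bx-\bp\|_\infty\le t$. Put $r_i=\clip(q_i;x_i-t,x_i+t)$ for each $i$. Then $D(\bp,\br)\le4t\|\bp-\bq\|_1/\tau$.
\end{lemma}
\begin{proof}
The interval $[x_i-t,x_i+t]$ contains $p_i$, so $|p_i-r_i|\le2t$ and $r_i$ lies between $q_i$ and $p_i$. Thus $(p_i-r_i)^2\le2t|p_i-q_i|$ and $u(r_i)\ge\tau(1-\tau)\ge\tau/2$. Divide and sum over $i$.
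\end{proof}

\begin{algorithm}[htb]
\caption{The \textsc{ClipAndTest} algorithm.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\eps,\delta,\tau,\eta$, advice $\bq$, and sample access to $\Ber(\bp)$
\STATE Set $t=\eps d^{(\eta-1)/2}/16$ and $L=3\ln(6d/\delta)$, and replace each $q_i$ by $\clip(q_i;\tau,1-\tau)$
\STATE Let $\bx$ be the mean of $\lceil L/t^2\rceil$ samples, and set $r_i=\clip(q_i;x_i-t,x_i+t)$ for each $i$
\STATE Test $\br$ on fresh samples by Lemma~\ref{lem:test}, with $\alpha=\eps^2/2$ and failure probability $\delta/3$
\STATE \textbf{if} the test accepts, \textbf{return} $\br$
\STATE \textbf{else return} the mean $\by$ of $\lceil2dL/\eps^2\rceil$ fresh samples
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Line 2 does not increase $\|\bp-\bq\|_1$, so we may assume $\bq\in[\tau,1-\tau]^d$. Each $r_i$ lies between $q_i$ and $x_i$, so $\br\in[0,1]^d$. For the analysis, let $\by$ be defined whether or not line 6 is reached. Each of the following events fails with probability at most $\delta/3$.
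\begin{enumerate}
\item[(a)] $\|\bx-\bp\|_\infty\le t$. Apply \eqref{eq:bernstein} with $h=t$ and $w=1$, and take a union bound over the coordinates.
\item[(b)] The test answers as Lemma~\ref{lem:test} prescribes. Apply that lemma conditionally on $\br$.
\item[(c)] $(y_i-p_i)^2\le\eps^2u(p_i)/(2d)$ for all $i$. Apply \eqref{eq:bernstein} with $w=u(p_i)$ and $h=\eps\sqrt{w/(2d)}$, and take a union bound. Here $h\le w$ because $w\ge1/d$.
\end{enumerate}
Assume that all three hold.

\textbf{Correctness.} If $\br$ is returned, then $D(\bp,\br)<\eps^2/2$ by (b). If $\by$ is returned, then $D(\by,\bp)\le\eps^2/2$ by (c). In either case the TV distance is at most $\eps$ by Proposition~\ref{prop:tv}.

\textbf{Sample complexity.} Lines 3 and 4 draw $O(Ld^{1-\eta}/\eps^2)$ samples, since $\sqrt d\le d^{1-\eta}$. If $g\le1$, then (a) and Lemma~\ref{lem:clip} give
\[
D(\bp,\br)\le\frac{4t\|\bp-\bq\|_1}{\tau}=\frac{\eps^2\sqrt g}{4}\le\frac\alpha2,
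\]
so the test accepts and nothing more is drawn. If $g>1$, then $\min\{1,g\}=1$, and the $O(Ld/\eps^2)$ samples of line 6 are within the claimed bound. Every step costs $O(d)$ operations per sample.
\end{proof}

\begin{remark}[Removing $\eta$]
The same lemmas give a bound with no parameter $\eta$. Let $J=\lceil\log_2d\rceil$ and replace $\delta$ by $\delta/(J+1)$. Run lines 3--5 with $t=\eps2^{-j/2}/16$ for $j=0,1,\dots,J$, and go to line 6 only if every round rejects. Correctness follows as above. Round $j$ costs $\tilde O((2^j+\sqrt d)/\eps^2)$ samples, and by Lemma~\ref{lem:clip} it accepts once $2^j\ge\|\bp-\bq\|_1^2/(\tau\eps)^2$. So, with probability at least $1-\delta$, the total is
\[
\tilde O\left(\frac{\sqrt d}{\eps^2}+\min\left\{\frac d{\eps^2},\frac{\|\bp-\bq\|_1^2}{\tau^2\eps^4}\right\}\right).
\]
For $\tau=\frac14$, the second term matches the lower bound of \cite[Lemma 4.3]{source} up to logarithmic factors.
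\end{remark}

\section{Lower Bound}\label{sec:lower}

This section is not needed for Theorem~\ref{thm:main}. It confirms that nothing is lost by assuming $\eta\le\frac12$. For $\bp=\bq$ and constant $\eps,\delta,\tau$, the bound \eqref{eq:source} reads $\tilde O(d^{1-\eta})$, which the next lemma rules out for each fixed $\eta>\frac12$. The argument is the standard one for uniformity testing \cite{Pan08,CDKS17,DP17}, and the $\sqrt d$ barrier is also noted in \cite[Section 1.1]{source}.

\begin{lemma}[Exact advice still requires $\Omega(\sqrt d)$ samples]
Let $d\ge64$ and $\bq=(\frac12,\dots,\frac12)$. Suppose that an algorithm with advice $\bq$ learns every $\frac14$-balanced $\Ber(\bp)$ to TV distance $\frac13$ with probability at least $\frac34$. Suppose also that when $\bp=\bq$, with probability at least $\frac34$ it does so within $N$ samples. Then $N\ge\sqrt d/14$.
\end{lemma}
\begin{proof}
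For $\bz\in\{\pm1\}^d$, let $\bp_\bz=\bq+2\bz/\sqrt d\in[\frac14,\frac34]^d$. The sum $\sum_iz_i(x_i-\frac12)$ has mean $0$ under $\Ber(\bq)$ and mean $2\sqrt d$ under $\Ber(\bp_\bz)$. Thresholding it at $\sqrt d$ and applying Hoeffding's inequality gives $\tv(\Ber(\bq),\Ber(\bp_\bz))\ge1-2e^{-2}>\frac23$.

Consider the event that the algorithm halts within $N$ samples with an output within $\frac13$ of $\Ber(\bq)$. It has probability at least $\frac34$ under $\bq$ and at most $\frac14$ under each $\bp_\bz$. Hence $U=\Ber(\bq)^{\otimes N}$ and the uniform mixture $V=\E_\bz\Ber(\bp_\bz)^{\otimes N}$ satisfy $\chi^2(V\|U)\ge4\,\tv(U,V)^2\ge1$. With $\bz,\bz'$ independent and uniform,
\[
2\le1+\chi^2(V\|U)=\E_{\bz,\bz'}\prod_{i=1}^d\left(1+\frac{16z_iz_i'}{d}\right)^N\le\left(\cosh\frac{16N}{d}\right)^d\le e^{128N^2/d}.
\]
Therefore $N\ge\sqrt{d\ln2/128}\ge\sqrt d/14$.
\end{proof}

\section{Conclusion}

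The theorem of \cite{source} follows from clipping the advice and testing the result once. The learner does not need to know how good the advice is, because clipping adapts to $\|\bp-\bq\|_1$ on its own and the test checks only the error of the output. Balancedness matters only through Lemma~\ref{lem:clip}, so it affects the number of samples but not correctness. It would be interesting to know whether the same order of steps helps for Bayesian networks and Ising models, the extensions proposed in \cite{source}.

\end{document}
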